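\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Certificate Switching in Domain-Randomized LQR:
Sharp Bounds Along Robustly Stable Segments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Certified policy iteration for the domain-randomized linear quadratic
regulator (LQR) moves the gain inside polytopes certified by cell-wise
Lyapunov sets, and it changes polytope a limited number of times. This
paper determines how many certificates may be needed to connect two
gains when the partition and the Lyapunov sets are chosen freely. We
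assume that, on the segment between the gains, every admissible
closed-loop matrix has spectral radius at most $1-\eps$ and norm at most
$\mu$, where $\eps\le1/2$ and $\mu\ge4$. For one input and $n\ge2$
states, the worst case lies between $1/(2\eps)-1$ and $\pi/(2\eps)+1$.
For two or more inputs and $n\ge3$ states, it is
$\Theta((\mu/\eps)^{n-1})$, with constants depending only on $n$. The
lower bounds allow arbitrary detours within a box of gains. We also
construct a two-input plant with bounded entries whose only uncertainty
is a scalar actuator gain. The segment from the initial gain to the
optimum is deadbeat for every realization, and the cost decreases along
it. Yet, within a box of gains, the number of certificates needed to
approach the optimal cost is exponential in $n$. Three suffice when the
actuator gain is known.
\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{his} paper quantifies the cost of carrying a robust
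stability certificate through every step of a policy search. Domain
randomization (DR) designs one gain for the linear quadratic regulator
(LQR) by minimizing the average cost over a distribution of plants,
using policy gradient \cite{Fujinami,NguyenLe} or policy iteration
\cite{Pasdar}. The Fisher-majorized DR generalized policy iteration
(FM-DR-GPI) of Modares \cite{Modares} adds stability on the whole
uncertainty set. It splits that set into cells, stores $J_c$ families of
cell-wise polyhedral Lyapunov sets, and converts each family into a
polytope of gains. After $J_{\rm sw}$ switches the family is frozen, and
the optimality gap is measured against the best gain in the frozen set.
How large $J_c$ and $J_{\rm sw}$ must be to reach the true optimum is
not addressed there, and adaptive certificate design is left as future
work.

We show how much any such design can achieve. We consider the favorable
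case in which the segment to the target gain is robustly stable, with
margin $\eps$ and closed-loop norm at most $\mu$. With one input, the
worst-case number of certificates is of order $1/\eps$, independently of
the dimension (Theorem~\ref{thm:one}). With two or more inputs and
$n\ge3$ states, it is of order $(\mu/\eps)^{n-1}$
(Theorem~\ref{thm:many}). The lower bounds hold for all partitions, all
Lyapunov sets, and all routes through a box of gains. Uncertainty in one
actuator gain, over any subinterval of $[0,1]$, can already raise the
count from three to an exponential in $n$ (Theorem~\ref{thm:cost}).

For a known plant, consecutive iterates of Hewer's method share a
Lyapunov function \cite{Hewer}, and the topology of the stabilizing
gains is studied in \cite{Bu}. For uncertain plants, convex sets of
stabilizing controllers are built around a central polynomial in
\cite{Henrion}, and \cite{Pasdar} obtains a step size that preserves
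stability of the sampled plants by compactness. These works do not count
the convex sets that a search must cross. The lower bounds of
\cite{Ahmadi} concern the size of a single Lyapunov function, while
\cite{Oishi,Shakouri} subdivide the uncertainty rather than the gains.
A direct small-gain estimate gives $O((\mu/\eps)^n)$ certificates along
a segment. We remove one power, show that no more can be removed, and
eliminate the dimension for one input. We know of no earlier lower bound
on this count under parametric uncertainty.

Several ingredients are classical. The upper bounds use the conformal
treatment of real gain uncertainty \cite{Khargonekar}, the maximum
principle for the spectral radius \cite{Vesentini}, and scaled
small-gain tests \cite{Packard}. The multi-input examples use a
nilpotent pencil that cannot be triangularized, of the kind studied in
\cite{Mathes}. The main new step in the lower bounds is to exclude
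detours. We do so by treating traces of closed-loop products as
polynomials in the uncertain actuator gain.

\vspace{3pt}
\noindent\textbf{Notations:}
The vectors $e_i$ form the standard basis, with $e_i=0$ for
$i\notin\{1,\dots,n\}$. The spectral radius is $\rho(\cdot)$, and the
spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. For a
matrix, $\|\cdot\|$ is the operator norm induced by a norm on $\R^n$,
so $|\tr M|\le n\rho(M)\le n\|M\|$. We write $x\lesssim y$ if
$x\le Cy$ with $C$ depending only on $n$.

\section{Problem Formulation}
\subsection{Uncertain Model and Certified Gain Sets}
Let
\begin{equation*}
x_{k+1}=A(\eta)x_k+B(\eta)u_k+\omega_k,\qquad \eta\in\mathcal P,
\end{equation*}
where $x_k\in\R^n$, $u_k\in\R^m$, the set $\mathcal P$ is a compact
polytope, and $A,B$ are affine in the constant parameter $\eta$. We take
this description as given. For $u_k=Kx_k$, put
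$A_K(\eta):=A(\eta)+B(\eta)K$. As in \cite{Modares}, gains are confined
to a compact polytope $\mathcal K_0$. Without measurement noise, and
with process covariance $\bar W\succ0$, the objective is
\begin{align*}
f(K)&:=\mathbb E\,\tr\big((Q+K^\top RK)X_K(\eta)\big),\\
X_K(\eta)&:=\sum_{k\ge0}A_K(\eta)^k\,\bar W\,(A_K(\eta)^\top)^k .
\end{align*}
The expectation may be over any design distribution on $\mathcal P$ or
over any fixed batch.

Partition $\mathcal P$ into finitely many polytopic cells
$\mathcal P_\ell$. A \emph{certificate} assigns to each cell a factor
$\lambda_\ell\in(0,1)$ and a compact polytope $\mathcal X_\ell$ with the
origin in its interior. It certifies the gains $K\in\mathcal K_0$ for
which
\begin{equation}
A_K(\eta)\mathcal X_\ell\subseteq\lambda_\ell\mathcal X_\ell,
\qquad\forall\eta\in\mathcal P_\ell,\ \forall\ell.
\label{eq:cert}
\end{equation}
These gains form a polytope \cite[Lemma~1]{Modares}.

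\subsection{Chains of Certificates}
Two gains are \emph{linked} if one certificate, on some partition,
certifies both. A \emph{chain} of length $N$ is a sequence of $N+1$
gains in $\mathcal K_0$ in which consecutive gains are linked. Let
$\Lambda(K,K')$ be the least length of a chain from $K$ to $K'$.

\begin{lemma}
\label{lem:link}
Two gains $K,K'\in\mathcal K_0$ are linked if and only if, for every
$\eta\in\mathcal P$, there is a norm in which $\|A_K(\eta)\|<1$ and
$\|A_{K'}(\eta)\|<1$. All links of a chain can be certified on one
partition.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:link}.
\end{proof}

Thus, links also include every update made while a parameter-dependent
quadratic Lyapunov function is held fixed. The next result relates
$\Lambda$ to the algorithm.

\begin{proposition}
\label{prop:run}
If FM-DR-GPI moves from $K_0$ to $K_T$ in $T$ iterations, then
\begin{equation*}
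\Lambda(K_0,K_T)\le\min\{T,\ J_{\rm sw}+1,\ J_c\}.
\end{equation*}
\end{proposition}
\begin{proof}
The family $j_t$ selected at iteration $t$ certifies both $K_t$ and
$K_{t+1}$ \cite[Prop.~4(b)]{Modares}. Put $t_0=0$. If $t_i<T$, let
$t_{i+1}-1$ be the last iteration at which $j_{t_i}$ is selected. Then
$K_{t_i}$ and $K_{t_{i+1}}$ are linked. The families $j_{t_i}$ are
distinct, and a switch occurs at each $t_i$ with $0<t_i<T$.
\end{proof}

\noindent\textbf{Problem 1:}
Let $0<\eps\le1/2$ and $\mu\ge4$. Call a segment
$[K_a,K_b]\subseteq\mathcal K_0$ \emph{$(\mu,\eps)$-safe} if
\begin{equation}
\|A_K(\eta)\|_2\le\mu,\qquad\rho(A_K(\eta))\le r:=1-\eps
\label{eq:safe}
\end{equation}
for all $K\in[K_a,K_b]$ and $\eta\in\mathcal P$. Determine the supremum
$\Lambda^\star(n,m,\mu,\eps)$ of $\Lambda(K_a,K_b)$ over all uncertain
plants with $n$ states and $m$ inputs, all domains $\mathcal K_0$, and
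all $(\mu,\eps)$-safe segments.\hfill$\square$

\section{Certification Along a Segment}
\label{sec:segment}
Parametrize a $(\mu,\eps)$-safe segment by
\begin{equation*}
K(s):=\tfrac{1-s}{2}K_a+\tfrac{1+s}{2}K_b,\qquad s\in[-1,1].
\end{equation*}
For fixed $\eta$, write $A_{K(s)}(\eta)=F+s\Delta$, where
$\Delta=B(\eta)(K_b-K_a)/2$. By \eqref{eq:safe}, $\|\Delta\|_2\le\mu$.
For $c\in[-1,1]$, define
\begin{equation*}
F_c:=F+c\Delta,\qquad G_c(z):=(zI-F_c)^{-1}\Delta .
\end{equation*}
The breakpoints of a chain must serve all realizations at once. We
therefore need admissible step lengths at each $c$ that do not depend on
$\eta$. The first tool is the usual small-gain test.

\begin{lemma}
\label{lem:smallgain}
Let $\Delta=EC$ with complex matrices $E,C$, and let $w>0$. If
$w\|C(zI-F_c)^{-1}E\|_2<1$ for all $|z|=1$, then there is one norm in
which $\|F_c+s\Delta\|<1$ for all $s\in[-w,w]$.
\end{lemma}
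\begin{proof}
The matrix $F_c$ is Schur. The strict bounded real lemma
\cite{Rantzer}, applied on $\mathbb C^n\cong\R^{2n}$, gives a positive
definite quadratic form $V$ with
\begin{equation*}
V(F_cx+Eu)-V(x)<\|u\|_2^2-w^2\|Cx\|_2^2
\end{equation*}
for $(x,u)\ne0$. Put $u=sCx$ and restrict $\sqrt V$ to $\R^n$.
\end{proof}

The second tool uses the margin on the whole segment to bound the
eigenvalues of $G_c$.

\begin{lemma}
\label{lem:ellipse}
For every $c\in[-1,1]$ and $|z|=1$,
\begin{equation*}
\rho(G_c(z))\le1/\varrho(c),\quad
\varrho(c):=\max\big\{\eps\sqrt{1-c^2},\ \eps^2/2\big\}.
\end{equation*}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:ellipse}.
\end{proof}

\section{Single-Input Plants}
\noindent\textbf{Motivating example:}
Let $\eta\in[-1,1]^2$ and
\begin{equation}
A(\eta)=\begin{bmatrix}0&1\\-r^2&\eta_2\end{bmatrix},\qquad
B(\eta)=\begin{bmatrix}0\\ \eta_1\end{bmatrix}.
\label{eq:osc}
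\end{equation}
For $K=[k_1\ k_2]$, the characteristic polynomial is $z^2-pz+d$, with
$p=\eta_2+\eta_1k_2$ and $d=r^2-\eta_1k_1$. It is Schur exactly when
$|d|<1$ and $|p|<1+d$. If $k_1=0$ and $|k_2|\le2r-1$, then both roots
have modulus $r$ and $\|A_K(\eta)\|_2\le\sqrt6$. These gains form a
$(\mu,\eps)$-safe segment.

Every robustly stabilizing gain has $|k_2|<1$. To see this, take
$\eta_1,\eta_2\in\{-1,1\}$ with $d\le r^2$ and $|p|=1+|k_2|$. Now let
$K$ and $K'$ be linked, with primes marking the quantities of $K'$.
Choose $\eta_1=\pm1$ so that $d+d'\ge2r^2$, and put
\begin{equation*}
\eta_2=-\eta_1(k_2+k_2')/2\in[-1,1].
\end{equation*}
Then $p'=-p$ and $|p|=|k_2-k_2'|/2$. The product
$A_K(\eta)A_{K'}(\eta)$ has trace $-(d+d'+p^2)$ and determinant $dd'$.
It is Schur by Lemma~\ref{lem:link}, so
\begin{equation*}
p^2<(1-d)(1-d')\le\Big(1-\frac{d+d'}2\Big)^2\le(1-r^2)^2 .
\end{equation*}
Hence, every link, on or off the segment, satisfies
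\begin{equation}
|k_2-k_2'|<2(1-r^2)<4\eps .
\label{eq:oscstep}
\end{equation}
The next theorem shows that this example is extremal up to a factor of
about $\pi$.

\begin{theorem}
\label{thm:one}
For $n\ge2$, $\mu\ge4$, and $0<\eps\le1/2$,
\begin{equation*}
\frac1{2\eps}-1\le\Lambda^\star(n,1,\mu,\eps)\le\frac\pi{2\eps}+1 .
\end{equation*}
The upper bound holds for any number of inputs if $K_b-K_a$ has rank
one. The lower bound holds with two uncertain parameters and any domain
$\mathcal K_0$ containing the segment.
\end{theorem}
\begin{proof}
In \eqref{eq:osc}, the entry $k_2$ must change by $2(1-2\eps)$, so
\eqref{eq:oscstep} gives the lower bound for $n=2$. For $n>2$, add zero
rows and columns to $A$ and zero rows to $B$. Every closed loop is then
block triangular, and the argument applies to its leading block.

For the upper bound, let $N=\lfloor\pi/(2\eps)\rfloor+1$,
$h=\pi/(2N)<\eps$, and $s_i=-\cos(2ih)$ for $i=0,\dots,N$. With
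$\phi=(2i+1)h$, the interval $[s_i,s_{i+1}]$ has center
$c=-\cos\phi\cos h$ and half-length
\begin{equation*}
w=\sin\phi\sin h<\eps\sqrt{1-c^2}\le\varrho(c).
\end{equation*}
For each $\eta$, write $\Delta=EC$ with a column $E$ and a row $C$. The
scalar $C(zI-F_c)^{-1}E$ has modulus $\rho(G_c(z))$, which is less than
$1/w$ on $|z|=1$ by Lemma~\ref{lem:ellipse}.
Lemmas~\ref{lem:smallgain} and~\ref{lem:link} show that $K(s_i)$ and
$K(s_{i+1})$ are linked.
\end{proof}

\section{Multi-Input Plants}
With two inputs, the norm of $G_c$ can be far larger than its spectral
radius. We first reduce this norm by a constant scaling. We then bound
the length of a link for a particular plant and show that the two bounds
match.

\subsection{Uniform Step Length}
The entries of $G_c$ can be of order $(\mu/\eps)^n$. Its trace is much
smaller by Lemma~\ref{lem:ellipse}, and this saves one power.

\begin{lemma}
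\label{lem:scaling}
Let $n\ge3$. For every $(\mu,\eps)$-safe segment, every $\eta$, and
every $c\in[-1,1]$, there is an invertible complex matrix $S$ such that
\begin{equation*}
\max_{|z|=1}\|SG_c(z)S^{-1}\|_2\lesssim(\mu/\eps)^{n-1}.
\end{equation*}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:scaling}.
\end{proof}

\subsection{Links Under an Uncertain Actuator Gain}
For $n\ge3$ and $\nu\ge1$, define
\begin{equation*}
Z:=\sum_{i=1}^{n-1}e_ie_{i+1}^\top,\quad B_0:=[\,e_{n-1}\ \ e_n\,],
\quad K_\sharp:=\nu\begin{bmatrix}e_1^\top\\-e_2^\top\end{bmatrix},
\end{equation*}
and take the box
\begin{equation}
\mathcal K_0:=\{K\in\R^{2\times n}:|K_{ij}|\le2\nu\ \ \forall i,j\}.
\label{eq:box}
\end{equation}
The matrix $Y:=e_ne_1^\top$ satisfies $Y^2=YZY=0$ and
$\nu(ZY-YZ)=B_0K_\sharp$. Therefore,
\begin{equation}
\nu Z+sB_0K_\sharp=(I-sY)\,\nu Z\,(I-sY)^{-1}
\label{eq:pencil}
\end{equation}
is nilpotent for every $s$. The next lemma bounds the change in the
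entry $K_{11}$ for arbitrary gains, which need not be multiples of
$K_\sharp$.

\begin{lemma}
\label{lem:step}
Let $\mathcal I\subseteq[0,1]$ be a closed interval of positive length,
$\sigma>0$, and $K,K'\in\R^{2\times n}$. Suppose that for every
$\eta\in\mathcal I$ there is a norm in which
\begin{equation*}
\|\nu Z+\eta B_0K\|\le\sigma,\qquad\|\nu Z+\eta B_0K'\|\le\sigma .
\end{equation*}
Then $D:=K'-K$ satisfies
\begin{equation}
|D_{11}|\le(\sigma/\nu)^{n-2}
\big(|D_{1,n-1}|+c_{n,\mathcal I}\,\sigma\big).
\label{eq:step}
\end{equation}
One may take $c_{n,[0,1]}=3n^5$. In general, one may take
$c_{n,\mathcal I}=\gamma_{\mathcal I}^n$, where
$\gamma_{\mathcal I}\ge1$ depends only on $\mathcal I$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:step}.
\end{proof}

\subsection{Matching Lower Bound}
To obtain the dependence on $\eps$, consider the plant
\begin{equation}
A(\eta)=rI+\nu Z+\eta_2B_0K_\sharp,\qquad B(\eta)=\eta_1B_0,
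\label{eq:sharp}
\end{equation}
with $\eta\in[-1,1]^2$. A chain could try to gain speed by moving the
poles away from $r$. The parameter $\eta_2$ prevents this.

\begin{lemma}
\label{lem:force}
Let $K$ and $K'$ be linked for the plant \eqref{eq:sharp} and the domain
\eqref{eq:box}. Then $|K_{1,n-1}|+|K'_{1,n-1}|\lesssim\eps$. Moreover,
for every $\eta_1\in[0,1]$ there is a norm in which
\begin{equation*}
\|\nu Z+\eta_1B_0K\|+\|\nu Z+\eta_1B_0K'\|\lesssim\eps .
\end{equation*}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:force}.
\end{proof}

\begin{theorem}
\label{thm:many}
For $n\ge3$, $m\ge2$, $\mu\ge4$, and $0<\eps\le1/2$,
\begin{equation*}
(\mu/\eps)^{n-1}\lesssim\Lambda^\star(n,m,\mu,\eps)
\lesssim(\mu/\eps)^{n-1}.
\end{equation*}
The upper bound is attained by equally spaced gains on the segment. The
lower bound holds with two uncertain parameters and a box of gains
containing the segment in its interior.
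\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:smallgain} with $C=S$ and $E=\Delta S^{-1}$, where
$S$ is given by Lemma~\ref{lem:scaling}. Its hypothesis holds for a
half-length $w$ with $1/w\lesssim(\mu/\eps)^{n-1}$ that depends neither
on $\eta$ nor on $c$. Divide $[-1,1]$ into $\lceil1/w\rceil$ equal
intervals. By Lemma~\ref{lem:link}, their endpoints give a chain.

For the lower bound, take \eqref{eq:sharp} and \eqref{eq:box} with
$\nu=\mu/4$. If $m>2$, add zero columns to $B$. By \eqref{eq:pencil},
every closed loop on $[K_\sharp,0]$ has the single eigenvalue $r$. Its
spectral norm is at most $1+3\nu\le\mu$, so the segment is
$(\mu,\eps)$-safe. For any link, Lemma~\ref{lem:force} verifies the
hypothesis of Lemma~\ref{lem:step} with $\mathcal I=[0,1]$ and
$\sigma\lesssim\eps$, and it gives $|D_{1,n-1}|\lesssim\eps$. Hence,
\begin{equation*}
|D_{11}|\lesssim\nu(\eps/\nu)^{n-1}.
\end{equation*}
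A chain from $K_\sharp$ to $0$ changes $K_{11}$ by $\nu$, which proves
the claim.
\end{proof}

\section{Consequences for Policy Iteration}
\subsection{An Exponential Lower Bound with One Parameter}
The examples above use an actuator gain of unknown sign. Exponential
growth does not require this. It also occurs when the objective is
convex and monotone along the segment to the optimum.

\begin{theorem}
\label{thm:cost}
Let $n\ge3$, $\nu\ge1$, and let $\mathcal I\subseteq[0,1]$ be a closed
interval of positive length. Consider
\begin{equation*}
A(\eta)=\nu Z,\qquad B(\eta)=\eta B_0,\qquad\eta\in\mathcal I,
\end{equation*}
with the domain \eqref{eq:box}, $Q=0$, $R=I$, and $\bar W=I$. For every
design distribution or batch:
\begin{enumerate}
\item[(a)] all closed loops on $[K_\sharp,0]$ are nilpotent,
$f(tK_\sharp)=c_1t^2+c_2t^4$ with $c_1>0$ and $c_2\ge0$, and $K=0$ is
the unique minimizer of $f$;
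\item[(b)] every gain $K$ with
\begin{equation*}
\Lambda(K_\sharp,K)\le\Lambda_0:=
\frac{\nu^{n-1}}{8\nu+2c_{n,\mathcal I}}
\end{equation*}
has $f(K)\ge\nu^2/4$;
\item[(c)] if $\mathcal I$ is replaced by the point $\{1\}$, then
$\Lambda(K_\sharp,0)\le3$.
\end{enumerate}
In particular, $\Lambda_0\ge2^{n-4}/n^5$ for $\mathcal I=[0,1]$ and
$\nu=2$. For any $\mathcal I$, the choice $\nu=2\gamma_{\mathcal I}$
gives $\Lambda_0\ge2^{n-1}/(18\gamma_{\mathcal I})$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:cost}.
\end{proof}

If $0\notin\mathcal I$, every realization is controllable. The choice
$Q=0$ is only for convenience. For $Q=qI$ with $q>0$, part (b) is
unchanged and $f(0)$ is proportional to $q$, so the ratio to the optimal
cost can be made arbitrarily large.

\begin{corollary}
\label{cor:algorithm}
On the instance of Theorem~\ref{thm:cost}, any run of FM-DR-GPI that
starts at $K_\sharp$ and reaches $f(K_T)<\nu^2/4$ satisfies
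\begin{equation*}
\min\{T,\ J_{\rm sw}+1,\ J_c\}>\Lambda_0 .
\end{equation*}
This holds for every partition, every choice of certificates, and every
step rule that stays in the selected certified set.
\end{corollary}
\begin{proof}
Combine Proposition~\ref{prop:run} and Theorem~\ref{thm:cost}(b).
\end{proof}

\subsection{Interpretation and Scope}
Corollary~\ref{cor:algorithm} is consistent with the convergence
theorems of \cite{Modares}, which concern the frozen set. It shows that
these cannot be extended to the true optimum with a number of switches
polynomial in $n$. Finer cells, adaptive certificates, and a sharper
Fisher bound do not change this conclusion.

The number of inputs matters. The experiment in \cite{Modares} has one
input and reports a worst-case spectral radius of $0.98$. By the proof
of Theorem~\ref{thm:one}, any single-input segment with that margin can
be crossed with $79$ certificates, whatever the state dimension. With
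two inputs, Theorem~\ref{thm:cost} for $n=\nu=10$ and
$\mathcal I=[0,1]$ requires more than $1666$, although the whole segment
is deadbeat.

\begin{remark}
The upper bounds apply to one safe segment and add up along a polygonal
path. They do not bound the numbers of cells or facets, and they do not
assert that FM-DR-GPI finds the chain. The multi-input lower bounds use
the box \eqref{eq:box}. None of the lower bounds applies to a method
that verifies each new gain with a Lyapunov function unrelated to the
previous gain.
\end{remark}

\section{Conclusion}
Along a robustly stable segment, the worst-case number of certificates
is of order $1/\eps$ for one input and $n\ge2$ states. It is of order
$(\mu/\eps)^{n-1}$ for several inputs and $n\ge3$ states. The
multi-input obstruction comes from requiring consecutive gains to share
a Lyapunov function, and it suggests using rank-one updates or
certificates that vary with the gain. The sharp order for two states and
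several inputs remains open, as does the worst case for gains joined
only by a curved safe path.

\appendices

\section{Proof of Lemma~\ref{lem:link}}
\label{app:link}
\begin{proof}
Suppose \eqref{eq:cert} holds for both gains, and let
$\eta\in\mathcal P_\ell$. The set $\mathcal X_\ell\cap(-\mathcal X_\ell)$
is the unit ball of a norm in which both closed loops have norm at most
$\lambda_\ell$.

Conversely, fix $\eta$ and a norm as in the statement. Approximating its
unit ball closely enough by a symmetric polytope keeps both operator
norms below one. By continuity, they are at most some $\lambda<1$ on a
neighborhood of $\eta$. Since $\mathcal P$ is compact, every cell of a
sufficiently fine grid partition lies in one of these neighborhoods.
Assigning the corresponding polytope to the cell gives \eqref{eq:cert}.
A chain has finitely many links, so one fine grid serves all of them.
\end{proof}

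\section{Proof of Lemma~\ref{lem:ellipse}}
\label{app:ellipse}
\begin{proof}
Every complex $s$ can be written as $s=(v+v^{-1})/2$ with
$0<|v|\le1$. Put
\begin{equation*}
M(v):=vF+\tfrac12(1+v^2)\Delta=v(F+s\Delta).
\end{equation*}
If $|v|=1$, then $s\in[-1,1]$, so $|\tr M(v)^k|\le nr^k$ for all $k$.
These traces are polynomials in $v$, and the maximum principle extends
the bound to $|v|\le1$. For any matrix,
$\rho(M)=\limsup_k|\tr M^k|^{1/k}$, because $\sum_k\tr(M^k)x^k$ has a
pole at the reciprocal of each nonzero eigenvalue. Thus,
$\rho(F+s\Delta)\le r/|v|$. Since $|s-1|+|s+1|=|v|+|v|^{-1}$, the matrix
$F+s\Delta$ is Schur in the open ellipse
\begin{equation*}
\mathcal E:=\{s:|s-1|+|s+1|<r+r^{-1}\}.
\end{equation*}

The semi-axes $a=(r^{-1}+r)/2$ and $b=(r^{-1}-r)/2$ satisfy
$a^2-b^2=1$, $b\ge\eps$, and $a-1\ge\eps^2/2$. For $c\in[-1,1]$, the
squared distance from $c$ to a boundary point is
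\begin{equation*}
|a\cos t+\mathrm ib\sin t-c|^2=(\cos t-ac)^2+b^2(1-c^2),
\end{equation*}
which is at least $\eps^2(1-c^2)$. Also,
$|s-1|+|s+1|\le2+2|s-c|$, which is less than $2a$ when
$|s-c|<\eps^2/2$. Hence, $\mathcal E$ contains the open disc with center
$c$ and radius $\varrho(c)$. For $|z|=1$ and $|u|<\varrho(c)$, it
follows that
\begin{equation*}
\det(I-uG_c(z))=\frac{\det(zI-F-(c+u)\Delta)}{\det(zI-F_c)}\ne0 .
\end{equation*}
Therefore, no eigenvalue of $G_c(z)$ has modulus above $1/\varrho(c)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:scaling}}
\label{app:scaling}
\begin{proof}
Put $\kappa:=\mu/\eps\ge1$. After a unitary change of basis, which we
absorb into $S$, the matrix $F_c$ is upper triangular. The entries of
$F_c$ and $\Delta$ have modulus at most $\mu$. All estimates below are
uniform on $|z|=1$.

Write $H(z):=(zI-F_c)^{-1}$ and $G:=G_c=H\Delta$. The matrix $H$ is
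upper triangular. Its entry $H_{il}$ is a sum over increasing index
paths from $i$ to $l$, and a path with $p\le l-i$ steps contributes at
most $\mu^p/\eps^{p+1}$ in modulus. Thus,
\begin{equation}
\mu|H_{il}|\lesssim\kappa^{l-i+1},\qquad i\le l.
\label{eq:resolvent}
\end{equation}
Define
\begin{equation*}
U:=\mu\max_{|z|=1}|H_{1n}(z)|\lesssim\kappa^n,\qquad
\theta:=|\Delta_{n1}|/\mu .
\end{equation*}
Applying \eqref{eq:resolvent} to $G_{ij}=\sum_{l\ge i}H_{il}\Delta_{lj}$
gives, for $i\ge2$ and all $j$,
\begin{equation}
\begin{gathered}
|G_{ij}|\lesssim\kappa^{n-1},\qquad|G_{1j}|\lesssim U+\kappa^{n-1},\\
|G_{i1}|\lesssim\kappa^{n-2}+\theta\kappa^{n-1}.
\end{gathered}
\label{eq:entries}
\end{equation}
In the last estimate, only the term with $(i,l)=(2,n)$ can exceed the
order $\kappa^{n-2}$.

By Lemma~\ref{lem:ellipse} and $n\ge3$,
\begin{equation*}
|\tr G|\le2n/\eps^2\le2n\kappa^{n-1}.
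\end{equation*}
Subtracting the entries $G_{ii}$ with $i\ge2$ gives
$|G_{11}|\lesssim\kappa^{n-1}$. On the other hand,
\eqref{eq:resolvent} gives
$|G_{11}-H_{1n}\Delta_{n1}|\lesssim\kappa^{n-1}$. Consequently,
\begin{equation}
\theta U\lesssim\kappa^{n-1}.
\label{eq:corner}
\end{equation}

Let $\gamma:=1+U/\kappa^{n-1}\lesssim\kappa$ and
$S:=\diag(\gamma^{-1},1,\dots,1)$. Passing to $SGS^{-1}$ divides the
off-diagonal entries of the first row by $\gamma$, which makes them
$\lesssim\kappa^{n-1}$. It multiplies those of the first column by
$\gamma$, and \eqref{eq:entries} and \eqref{eq:corner} give
\begin{equation*}
\gamma|G_{i1}|\lesssim\gamma\kappa^{n-2}+\theta\kappa^{n-1}+\theta U
\lesssim\kappa^{n-1}.
\end{equation*}
All other entries are unchanged and are $\lesssim\kappa^{n-1}$.
\end{proof}

\section{Proof of Lemma~\ref{lem:step}}
\label{app:step}
\begin{proof}
Dividing $\nu,K,K'$ by $\sigma$ reduces the claim to $\sigma=1$. The
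argument below uses only $\nu>0$. It has three steps.

1) \emph{Trace bounds.} Put $M:=\nu Z+\eta B_0K$ and
$\Gamma_k:=D(\nu Z)^kB_0\in\R^{2\times2}$. In the norm associated with
$\eta\in\mathcal I$, we have $\|M\|\le1$ and $\|\eta B_0D\|\le2$. For
$0\le k,l\le n-1$, consider the polynomials in $\eta$
\begin{equation*}
\tr(M^k\,\eta B_0D),\qquad\tr(M^k\,\eta B_0D\,M^l\,\eta B_0D).
\end{equation*}
They have degrees at most $n$ and $2n$. On $\mathcal I$ they are bounded
by $2n$ and $4n$, respectively, and these bounds do not depend on the
norm. The coefficient of $\eta$ in the first is $\tr\Gamma_k$. The
coefficient of $\eta^2$ in the second is $\tr(\Gamma_k\Gamma_l)$. Hence,
\begin{equation}
|\tr\Gamma_k|\le C_1,\qquad|\tr(\Gamma_k\Gamma_l)|\le C_2,
\label{eq:traces}
\end{equation}
with $C_1,C_2$ depending only on $n$ and $\mathcal I$. These bounds hold
for all $k,l\ge0$, since $\Gamma_k=0$ for $k\ge n$.

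Markov's inequality \cite{Borwein} states that
$\max_{[0,1]}|p'|\le2d^2\max_{[0,1]}|p|$ if $\deg p\le d$. Applying it
once and twice gives $C_1=4n^3$ and $C_2=128n^5$ for
$\mathcal I=[0,1]$. For general $\mathcal I$, Bernstein's growth
inequality \cite{Borwein} gives $\gamma\ge1$, depending only on
$\mathcal I$, such that
$\max_{|\eta|\le1}|p|\le\gamma^d\max_{\mathcal I}|p|$, where the first
maximum is over the complex disc. Cauchy's estimate then gives
$C_1=2n\gamma^n$ and $C_2=4n\gamma^{2n}$.

2) \emph{A second-difference inequality.} For $k\ge0$, put
\begin{equation*}
a_k:=\nu^kD_{1,n-1-k},\qquad b_k:=\nu^kD_{2,n-k},
\end{equation*}
where $D_{ij}=0$ for $j\le0$. Then $t_k:=a_k+b_k=\tr\Gamma_k$. For
$k,l\ge1$,
\begin{gather*}
\Gamma_k=\begin{bmatrix}a_k&\nu a_{k-1}\\ b_{k+1}/\nu&b_k\end{bmatrix},\\
\tr(\Gamma_k\Gamma_l)=a_ka_l+a_{k-1}b_{l+1}+a_{l-1}b_{k+1}+b_kb_l .
\end{gather*}
Let $\bar a:=\max_k|a_k|$. Substituting $b_k=t_k-a_k$ and using
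\eqref{eq:traces} gives, for $k,l\ge1$,
\begin{equation}
|2a_ka_l-a_{k-1}a_{l+1}-a_{k+1}a_{l-1}|\le\bar e,
\label{eq:second}
\end{equation}
where $\bar e:=C_2+C_1^2+4C_1\bar a$.

3) \emph{Summation.} Since $a_k=0$ for $k\ge n-1$, there is
$p\le n-2$ with $|a_p|=\bar a$. Suppose first that $p\ge1$. Put
$j:=\min\{p,n-1-p\}\le n/2$ and
\begin{equation*}
\varphi(i):=a_{p+i}a_{p-i},\qquad|i|\le j.
\end{equation*}
This function is even. By \eqref{eq:second} with $k=p+i$ and $l=p-i$,
its second difference at each $|i|\le j-1$ has modulus at most $\bar e$.
Thus, $\varphi(i)-\varphi(i+1)\le(i+\frac12)\bar e$ for $0\le i<j$, and
\begin{equation*}
\varphi(0)-\varphi(j)\le\bar e\,j^2/2 .
\end{equation*}
We have $\varphi(0)=\bar a^2$. The product $\varphi(j)$ contains either
$a_0$ or $a_{n-1}=0$, so $|\varphi(j)|\le\bar a|a_0|$. Therefore,
\begin{equation*}
\bar a^2\le\bar a|a_0|+\tfrac{n^2}{8}\big(C_2+C_1^2+4C_1\bar a\big),
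\end{equation*}
and hence
\begin{equation*}
\bar a\le|a_0|+c,\qquad
c:=\tfrac12n^2C_1+n\sqrt{(C_2+C_1^2)/8}.
\end{equation*}
This also holds when $p=0$. Since $a_{n-2}=\nu^{n-2}D_{11}$ and
$a_0=D_{1,n-1}$, we obtain \eqref{eq:step}. For $\mathcal I=[0,1]$ and
$n\ge3$,
\begin{equation*}
c=2n^5+n^4\sqrt{2+16/n}\le3n^5 .
\end{equation*}
In general, $c\le2n^3\gamma^n\le(4\gamma)^n$, so
$\gamma_{\mathcal I}=4\gamma$ suffices.
\end{proof}

\section{Proof of Lemma~\ref{lem:force}}
\label{app:force}
\begin{proof}
Put $\kappa:=\nu/\eps\ge1$. We argue for $K$, which is robustly
stabilizing by Lemma~\ref{lem:link}. The argument for $K'$ is the same.

1) \emph{Characteristic polynomial.} Define the scalars
$g:=K_{1n}/\nu$ and $h:=K_{2n}/\eps$, and the polynomials
\begin{align*}
\alpha(y)&:=\frac1\eps\sum_{i=1}^{n-1}K_{1i}(\kappa y)^{n-1-i},\\
\beta(y)&:=\frac\kappa\eps\sum_{i=1}^{n-1}K_{2i}(\kappa y)^{n-1-i}.
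\end{align*}
For $w=\eps/y$, the finite Neumann series gives
\begin{equation*}
K(wI-\nu Z)^{-1}B_0=
\begin{bmatrix}y\alpha&\kappa y(g+y\alpha)\\
y\beta/\kappa&y(h+y\beta)\end{bmatrix}.
\end{equation*}
The trace and determinant of this matrix are
\begin{equation*}
\tau(y):=y(\alpha+h+y\beta),\qquad
\delta(y):=y^2(\alpha h-g\beta).
\end{equation*}
The quantities $\alpha,\beta,g,h$ are linear in the gain. For
$K_\sharp$, they equal $\kappa^{n-1}y^{n-2}$, $-\kappa^{n-1}y^{n-3}$,
$0$, and $0$. Since
$A_K(\eta)=rI+\nu Z+B_0(\eta_1K+\eta_2K_\sharp)$, we obtain
\begin{equation}
\begin{aligned}
&w^{-n}\det\big((r+w)I-A_K(\eta)\big)\\
&\qquad=1-\eta_1\tau(y)+\eta_1^2\delta(y)+\eta_1\eta_2\psi(y),
\end{aligned}
\label{eq:char}
\end{equation}
where $\psi(y):=\kappa^{n-1}y^{n-1}(g+yh)$.

2) \emph{Location of the poles.} For a polynomial $p$, write
$|p|_\infty:=\max_{[0,1]}|p|$. If $\deg p\le n$, its coefficients are
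$\lesssim|p|_\infty$ in modulus. For $y\in(0,1]$, we have $r+w\ge1$, so
robust stability makes \eqref{eq:char} positive for all
$\eta\in[-1,1]^2$.

Let $\Omega:=1+|\delta|_\infty$. At each such $y$, take
$|\eta_1|=\Omega^{-1/2}$ and $|\eta_2|=1$, with signs that make the
$\tau$ and $\psi$ terms nonpositive. This gives
$|\tau(y)|+|\psi(y)|\le2\sqrt\Omega$. Hence,
\begin{equation}
|\tau|_\infty\le2\sqrt\Omega,\qquad
|g|+|h|\lesssim\kappa^{1-n}\sqrt\Omega .
\label{eq:force}
\end{equation}
The box \eqref{eq:box} gives $|g|\le2$ and
$|\alpha|_\infty\le2n\kappa^{n-1}$. Eliminating $\beta$ gives
\begin{equation*}
\delta=y\alpha\,(yh+g)-g\tau+ygh .
\end{equation*}
Therefore, by \eqref{eq:force},
\begin{equation*}
|\delta|_\infty\le(|g|+|h|)|\alpha|_\infty+2|\tau|_\infty+2|h|
\lesssim\sqrt\Omega .
\end{equation*}
Thus $\Omega\lesssim\sqrt\Omega$, which means $\Omega\lesssim1$. It
follows that $h$ and all coefficients of $\tau$ and $\delta$ are
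$\lesssim1$ in modulus.

The coefficient of $y$ in $\tau$ is $K_{1,n-1}/\eps+h$, so
$|K_{1,n-1}|\lesssim\eps$. Moreover, $\tau(0)=\delta(0)=0$. For
$\eta_2=0$, the polynomial \eqref{eq:char} thus has no complex zero in a
disc $|y|\le c$, where $c>0$ depends only on $n$. Every eigenvalue $w$
of $\nu Z+\eta_1B_0K$ therefore satisfies $|w|\lesssim\eps$.

3) \emph{From poles to norms.} Fix $\eta=(\eta_1,0)$ and the common norm
given by Lemma~\ref{lem:link}. Put
\begin{equation*}
\Xi:=\eps\big((1+\eps)I-A_K(\eta)\big)^{-1}.
\end{equation*}
The Neumann series gives $\|\Xi\|\le1$. The eigenvalues of $\Xi^{-1}$
are $2-w/\eps$, so Step~2 gives $|\det\Xi|^{-1}\lesssim1$. The
coefficients of the characteristic polynomial of $\Xi$ are bounded by
binomial coefficients. The Cayley--Hamilton theorem then yields
\begin{equation*}
\|\Xi^{-1}\|\le2^n/|\det\Xi|\lesssim1 .
\end{equation*}
Finally, $\nu Z+\eta_1B_0K=\eps(2I-\Xi^{-1})$ has norm $\lesssim\eps$.
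\end{proof}

\section{Proof of Theorem~\ref{thm:cost}}
\label{app:cost}
\begin{proof}
(a) Nilpotency follows from \eqref{eq:pencil} with $s=\eta t$. For
$i=1,2$, the same identity gives
\begin{equation*}
e_i^\top A_{tK_\sharp}(\eta)^k=\nu^ke_{i+k}^\top(I+\eta tY).
\end{equation*}
The squared length of this row is $\nu^{2k}$ if $i+k<n$, is
$\nu^{2k}(1+\eta^2t^2)$ if $i+k=n$, and is zero otherwise. The cost
$f(tK_\sharp)$ is $t^2\nu^2$ times the expected sum of these numbers
over $i$ and $k$, so it has the stated form. Since $X_K(\eta)\succeq I$,
\begin{equation}
f(K)\ge\|K\|_F^2
\label{eq:costlower}
\end{equation}
for every robustly stabilizing $K$, while $f(0)=0$.

(b) By Lemma~\ref{lem:link}, every link satisfies the hypothesis of
Lemma~\ref{lem:step} with $\sigma=1$. The box gives
$|D_{1,n-1}|\le4\nu$, so
\begin{equation*}
|D_{11}|\le\nu^{2-n}(4\nu+c_{n,\mathcal I})=\nu/(2\Lambda_0).
\end{equation*}
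After at most $\Lambda_0$ links, $K_{11}\ge\nu/2$, and
\eqref{eq:costlower} gives the claim. The two numerical bounds on
$\Lambda_0$ follow from $16+6n^5\le8n^5$ and
$16\gamma_{\mathcal I}+2\gamma_{\mathcal I}^n
\le18\gamma_{\mathcal I}^n$.

(c) Two matrices that are strictly upper triangular in a common basis
have norm less than one in a suitably weighted maximum norm. Consider
the gains
\begin{equation*}
K_\sharp,\qquad
\begin{bmatrix}-\nu e_n^\top\\-\nu e_2^\top\end{bmatrix},\qquad
\begin{bmatrix}-\nu e_n^\top\\0\end{bmatrix},\qquad0,
\end{equation*}
which lie in \eqref{eq:box}. With $\Pi:=I-e_{n-1}e_{n-1}^\top$, their
closed loops at $\eta=1$ are
\begin{equation*}
M_0=\nu Z+B_0K_\sharp,\quad M_1=\Pi M_0,\quad M_2=\nu\Pi Z,\quad
M_3=\nu Z .
\end{equation*}
The projection $\Pi$ commutes with $Y$. By \eqref{eq:pencil}, one
similarity therefore maps $M_0$ and $M_1$ to $\nu Z$ and $\nu\Pi Z$,
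which are strictly upper triangular. The matrices $M_1$ and $M_2$ have a
zero last column and a strictly upper triangular leading block of order
$n-1$. Both become strictly upper triangular when the last coordinate is
moved to the front. Finally, $M_2$ and $M_3$ are strictly upper
triangular. By Lemma~\ref{lem:link}, the four gains form a chain of
length three.
\end{proof}

\end{document}
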